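# Annealing smoothed information retrieval metrics: a constant-factor guarantee with Gaussian features and adversarial labels

Claude

*Autonomous unpublished manuscript*

**Abstract** A ranker can be trained by smoothing a measure such as NDCG or Average Precision and lowering the smoothing step by step. We prove that this *annealing* comes within a constant factor of the loss OPT of the best linear ranker. In our model the documents have independent standard Gaussian features, and an adversary who sees the whole list distributes the grades. The number of documents of each grade must be independent of the features, with at least one document and at most half of the list relevant. On a reweighted soft-rank objective, annealed stochastic gradient ascent reaches loss $C\cdot\mathrm{OPT}+\varepsilon$ in polynomial time from $\tilde O(d/\varepsilon^2)$ queries. The constant $C$ does not depend on the dimension $d$, the list length or the grades. By contrast, on long lists where a linear ranker has NDCG 0.99, any given ridge-regularized convex surrogate (symmetric, of at most exponential growth) can be driven to NDCG 0.01. So can continuous ascent from the regression solution, at every fixed smoothing in a bounded range. For NDCG@$k$, no efficient statistical query algorithm has a comparable guarantee.

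**Keywords** Learning to rank · Annealing · Agnostic learning

## 1 Introduction

In learning to rank, a query comes with $m$ documents, each with a feature vector $\mathbf x_i\in\mathbb R^d$ and a relevance grade. A linear ranker sorts them by the scores $\mathbf w^\top\mathbf x_i$. The measures used to judge it, such as Normalized Discounted Cumulative Gain (NDCG) and Average Precision (AP), are piecewise constant in $\mathbf w$. One can replace the measure by a convex surrogate and accept a mismatch, or smooth it and accept local optima.

Chapelle and Wu (2010) took the second route. Their SmoothRank algorithm starts from a regression solution and halves the smoothing parameter $\sigma$ after each round of optimization. They bounded the approximation and generalization errors at a given $\sigma$. The claim that annealing avoids bad local optima rested on experiments, and they left open when to stop.

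This paper proves such a claim in an agnostic model, defined in Sect. 2.2. The features are standard Gaussian. The histogram of grades is independent of them, with between 1 and $m/2$ relevant documents. Which document gets which grade is arbitrary. Write OPT for the smallest value of $1-\mathrm{NDCG}$, or of $1-\mathrm{AP}$, over linear rankers. Our results are as follows.

1. Annealing a soft-rank objective reaches loss $C\cdot\mathrm{OPT}+\varepsilon$ in polynomial time, for an absolute constant $C$ (Theorem 1). The proof identifies a value of $\sigma$ at which one may stop.
2. Convex surrogates have no such guarantee. For any $\eta>0$ and long enough lists, each ridge-regularized symmetric convex surrogate of at most exponential growth has NDCG at most $\eta$ on some distribution with $\mathrm{OPT}\le\eta$ (Theorem 2).
3. Choosing one $\sigma$ by validation does not replace annealing. On a single distribution, continuous ascent from the regression solution fails equally badly for all $\sigma$ in a prescribed bounded range (Theorem 3).
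4. The guarantee cannot be extended to NDCG@$k$ by any efficient statistical query algorithm (Theorem 4).

With one relevant document per query, our objective is exactly a smoothed NDCG suggested by Chapelle and Wu (2010, Sect. 3). In general we flatten its discount and reweight its terms. The constant $C$ is not optimized, and we report no experiments.

## 2 Information retrieval measures

### 2.1 NDCG and average precision

Let document $i$ have gain $G_i\ge0$ and rank $k_i$, and let $G_{(1)}\ge\dots\ge G_{(m)}$ be the sorted gains. With $D(k)=1/\log_2(1+k)$,

$$\mathrm{NDCG}=\frac{\sum_iG_iD(k_i)}{\sum_kG_{(k)}D(k)}.$$

NDCG@$k$ sets the discount to zero beyond position $k$. For binary labels with relevant set $S$,

$$\mathrm{AP}=\frac1{|S|}\sum_{i\in S}\frac{|\{j\in S:k_j\le k_i\}|}{k_i}.$$

Graded labels split into binary *layers*. If $G_{(r)}>G_{(r+1)}$, let $S_r$ consist of the $r$ documents of largest gain, and put

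$$p_r=\frac{(G_{(r)}-G_{(r+1)})\sum_{k\le r}D(k)}{\sum_kG_{(k)}D(k)}.$$

Otherwise put $p_r=0$. When $G_{(m)}=0$, the $p_r$ sum to one, and NDCG is the $p$-weighted average of the binary NDCGs of the sets $S_r$. For AP there is one layer, of weight 1.

### 2.2 Data model

Queries are independent and identically distributed, with $m,d\ge2$. We assume the following.

- **(A1)** The rows $\mathbf x_1,\dots,\mathbf x_m$ of the feature matrix $X$ are independent $N(0,I_d)$ vectors.
- **(A2)** The *profile* $(G_{(1)},\dots,G_{(m)})$ is independent of $X$ and has between 1 and $m/2$ positive entries.

The profile may vary between queries, and its assignment to the documents may depend on all of $X$ in any way. Assumption (A2) is automatic when each query has one relevant document. It generally fails when grades are drawn document by document from the features.

Let $\mathcal L(\mathbf w)$ be one minus the expected NDCG, or one minus the expected AP, with ties broken at random. It is continuous on the unit sphere. Let $\mathbf w^*$ minimize it there, and put $\mathrm{OPT}=\mathcal L(\mathbf w^*)$.

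The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to absolute constants. The notation $\tilde O$ hides powers of $\log(md/\varepsilon\delta)$, where $\delta$ is the failure probability.

## 3 Related work

Expected ranks under Gaussian score noise come from SoftRank (Taylor et al. 2008). Qin et al. (2010) use sigmoid ranks. Tewari and Chaudhuri (2015) sharpened the generalization bound of Chapelle and Wu, but such bounds do not say which optimum is found. Hazan et al. (2016) prove convergence of graduated optimization under the hypothesis that successive smoothed optima are close, with local strong convexity. We derive the property that annealing needs from the data model.

For $m=2$ our problem is agnostic learning of homogeneous halfspaces. There is strong evidence that a constant factor requires a distributional assumption (Daniely 2016), and that factor one is intractable even for Gaussians (Diakonikolas et al. 2021). Awasthi et al. (2017) obtained a constant factor by localization.

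Two papers are closest to ours. Diakonikolas et al. (2020) obtain a constant factor for halfspaces by gradient descent on a sigmoid loss. They also show that convex margin losses lose a factor $\sqrt{\log(1/\mathrm{OPT})}$ under the Gaussian. Zarifis et al. (2025) learn monotone generalized linear models by injecting decreasing amounts of Gaussian noise. From this line of work we borrow two ideas: matching the smoothing to the angle from the optimum, and splitting the gradient into a clean part and a noisy part. Ranking brings three new difficulties:

1. Ranks couple all the documents, and the constant must not grow with $m$.
2. The cost of a wrong label depends on its position.
3. Layers of different sizes react to the same angle on very different scales.

A query with one relevant document is a special case of linear classification with $m$ classes. For that more general problem, Diakonikolas, Kane and Ma (2026) obtain error $\tilde O(m\cdot\mathrm{OPT})+\varepsilon$ in polynomial time. Diakonikolas et al. (2025) obtain a constant factor in time exponential in $\mathrm{poly}(m/\varepsilon)$. Fotakis et al. (2022) study label ranking under Gaussian features with bounded noise.

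## 4 Our approach

### 4.1 The smoothed objective

For scores $s=X\mathbf w$ and the standard normal distribution function $\Phi$, let

$$R_i=\sum_{j\ne i}\Phi\Big(\frac{s_j-s_i}{\sigma}\Big),$$

so that $1+R_i$ is a soft rank. Put $t_r=\sqrt{\log(em/r)}$. Put $\ell_r=\log(r+1)$ for NDCG and $\ell_r=\log2$ for AP. The objective of a query is

$$A(\mathbf w,\sigma)=\sum_rp_r\,\frac{\ell_r+\sigma^2t_r^2}{r}\sum_{i\in S_r}\frac1{\ell_r+\log\big(1+R_i/(r+1)\big)}.\tag{1}$$

With one relevant document $y$, this is a multiple of $D(1+R_y)$. In general, layer $r$ of the NDCG objective uses $D(r+R_i)$, which is flatter at the top of the list. The factor $\ell_r+\sigma^2t_r^2$ keeps heavy smoothing from suppressing the small layers.

### 4.2 Optimization

The starting point is the normalized sample mean of

$$\mathbf b=\sum_rp_r\,\frac{t_r}{r(\ell_r+t_r^2)}\sum_{i\in S_r}\mathbf x_i.\tag{2}$$

Under (A1), $\mathbf E\mathbf b$ is the direction found by least squares on rescaled gains. We work on the unit sphere, because rescaling $\mathbf w$ amounts to changing $\sigma$.

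**Algorithm 1** Annealed ascent, with parameters $n,\gamma,I$ and a small absolute constant $\sigma_0$

1. Average (2) over $n$ queries and normalize to get $\mathbf w_0$.
2. For $j=0,\dots,I-1$, set $\sigma=\sigma_j=2^{-j}\sigma_0$. Starting from $\mathbf w_j$, make $n$ steps, each on a fresh query:
$$\mathbf g=(I_d-\mathbf w\mathbf w^\top)\nabla A(\mathbf w,\sigma),\qquad \mathbf w\leftarrow\frac{\mathbf w+\gamma\sigma^2\mathbf g}{\|\mathbf w+\gamma\sigma^2\mathbf g\|}.$$
Call the result $\mathbf w_{j+1}$.
3. Return the best of $\mathbf w_0,\dots,\mathbf w_I$ on $n$ validation queries.

## 5 Theoretical analysis

**Theorem 1** *Assume (A1) and (A2), and let $\mathcal L$ be the NDCG loss or, for binary labels, the AP loss. For $\varepsilon,\delta\in(0,1/2)$ there are parameters $\gamma$, $n=\tilde O(d/\varepsilon^2)$ and $I=O(\log(t_1/\varepsilon))$, depending only on $m,d,\varepsilon,\delta$, such that with probability at least $1-\delta$ Algorithm 1 returns $\hat{\mathbf w}$ with*

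$$\mathcal L(\hat{\mathbf w})\le C\cdot\mathrm{OPT}+\varepsilon.$$

*Here $C$ is an absolute constant. Each step takes $O(m^2+md)$ operations.*

### 5.1 Approximation error and gradients

One quantity governs the analysis. With $\tau_r=\sigma t_r$, define

$$\Delta_r(\sigma)=\frac{\tau_r/r+\tau_r^2}{\ell_r+\tau_r^2}\asymp\min\Big\{1,\frac{\tau_r/r+\tau_r^2}{\ell_r}\Big\},\qquad\Delta(\sigma)=\mathbf E\sum_rp_r\Delta_r(\sigma).\tag{3}$$

In particular $\Delta(\sigma_0)\asymp\Delta(1)$ and $\Delta(\sigma)\lesssim\sigma t_1$. For a unit vector $\mathbf w$, write $\mathbf w^*=\mathbf w\cos\alpha+\mathbf v\sin\alpha$, with $\alpha\in[0,\pi]$ and $\mathbf v$ a unit vector orthogonal to $\mathbf w$.

**Proposition 1** *If $\alpha\le\sigma\le\sigma_0$, then $\mathcal L(\mathbf w)\lesssim\mathrm{OPT}+\Delta(\sigma)$. Moreover, every $\mathbf w$ has $\mathcal L(\mathbf w)\lesssim\Delta(1)$.*

**Proposition 2** *If $\sigma/8\le\alpha\le\sigma\le\sigma_0$, then $\sigma\,\mathbf E\langle\nabla A(\mathbf w,\sigma),\mathbf v\rangle\ge c\,\Delta(\sigma)-C\cdot\mathrm{OPT}$.*

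**Proposition 3** *There is $b\gtrsim\Delta(1)$ such that $\|\mathbf E\mathbf b-b\,\mathbf w^*\|\le\theta\Delta(1)+C_\theta\,\mathrm{OPT}$ for every $\theta>0$.*

The proofs are in Appendix 1. The same $\Delta(\sigma)$ bounds the loss from above and the pull towards $\mathbf w^*$ from below. The labels can therefore stall the annealing only after the loss has become $O(\mathrm{OPT})$.

### 5.2 Complexity

*Proof of Theorem 1.* Call stage $j$ *active* if $\Delta(\sigma_j)\ge K\cdot\mathrm{OPT}+c_1\varepsilon$, where $K$ is a large constant and $c_1$ a small one. Choose $I$ so that stage $I$ is inactive. If stage 0 is inactive, every ranker satisfies the claim by Proposition 1. Otherwise Proposition 3 and concentration of the sample mean give $\|\mathbf w_0-\mathbf w^*\|\le\sigma_0/2$. This takes $\tilde O(d/\varepsilon^2)$ queries, since $\|\mathbf b\|\le\max_i\|\mathbf x_i\|$.

We show that an active stage takes $\xi=\|\mathbf w-\mathbf w^*\|^2/\sigma^2$ from at most $1/4$ to at most $1/16$. On the annulus $1/64\le\xi\le1/3$ we have $\sigma/8\le\alpha\le\sigma$. There Proposition 2 gives $\mathbf E\langle\mathbf g,\mathbf w^*\rangle\ge2\varepsilon'$ for some $\varepsilon'\asymp\varepsilon$.

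The normal density satisfies $\varphi(y)\le(1+\sqrt{2\log m})\Phi(y)+1/m$. Differentiating (1) therefore gives $\sigma\|\mathbf g\|\lesssim(\log m)^{3/2}\max_i\|\mathbf x_i\|$. For a suitable $\Gamma=\tilde O(\sqrt d)$, replace $\mathbf g$ by zero whenever $\sigma\|\mathbf g\|>\Gamma$. With probability $1-\delta/4$ this does not alter the run, and it leaves a drift of at least $\varepsilon'$.

Since $\mathbf g\perp\mathbf w$, the normalization is a projection onto the unit ball. Hence

$$\xi_{\rm new}\le\xi-2\gamma\langle\mathbf g,\mathbf w^*\rangle+\gamma^2\Gamma^2,$$

and $|\langle\mathbf g,\mathbf w^*\rangle|\le\Gamma$ on the annulus. Take $\gamma=c\varepsilon'/(\Gamma^2\log(nI/\delta))$. By Azuma's inequality and a union bound, with probability $1-\delta/4$, any $h$ consecutive steps taken from points of the annulus increase $\xi$ by at most $1/100-\gamma\varepsilon'h/2$.

So $\xi$ never exceeds $1/3$, and it falls below $1/64$ within $1/(\gamma\varepsilon')=\tilde O(d/\varepsilon^2)$ steps. Any later visit to the annulus starts at $\xi\le(1/8+\gamma\Gamma)^2\le1/32$ and stays below $1/16$.

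By induction, $\|\mathbf w_j-\mathbf w^*\|\le\sigma_j/2$ at the first inactive stage $j$. Proposition 1 gives $\mathcal L(\mathbf w_j)\le C\cdot\mathrm{OPT}+\varepsilon/2$. By Hoeffding's inequality, validation loses at most $\varepsilon/2$. □

The proof shows that one may stop at the first $\sigma$ where $\Delta(\sigma)$ has fallen to the order of $\mathrm{OPT}+\varepsilon$. With one relevant document and small $\mathrm{OPT}+\varepsilon$, this is $\sigma\asymp(\mathrm{OPT}+\varepsilon)/\sqrt{\log m}$.

## 6 Comparisons

All distributions in this section satisfy (A1) and (A2). The proofs are in Appendix 2.

*Convex surrogates.* Let $\Psi(s,y)$ be a loss for a query whose only relevant document is $y$. Call it a *convex surrogate* if it is convex in $s\in\mathbb R^m$, unchanged when the documents are renumbered, and of at most exponential growth in $\|s\|$. This covers regression, RankSVM, RankNet, ListNet and structured hinge losses.

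**Theorem 2** *Let $\eta\in(0,1/2)$ and $m\ge m_0(\eta)$. For every convex surrogate $\Psi$ and every $\lambda>0$ there is a distribution with $d=2$, one relevant document and $\mathrm{OPT}\le\eta$, on which the minimizer of $\mathbf E\Psi(X\mathbf w,y)+\lambda\|\mathbf w\|^2$ has expected NDCG at most $\eta$.*

On the same distribution, Algorithm 1 reaches NDCG $1-O(\eta)$. As in Long and Servedio (2010), the distribution depends on the loss. Here, however, the features remain Gaussian.

*Fixed smoothing.* SoftRank selects one value of $\sigma$ on a validation set. For our objective, that strategy can fail.

**Theorem 3** *Let $\eta\in(0,1/2)$, $\bar\sigma>0$ and $m\ge m_0(\eta,\bar\sigma)$. There is a distribution with $d=2$, one relevant document and $\mathrm{OPT}\le\eta$ with the following property. For every $\sigma\in(0,\bar\sigma]$, consider any continuous path on the unit circle that starts at the regression direction and along which $\mathbf EA(\cdot,\sigma)$ does not decrease. All its points have expected NDCG at most $\eta$.*

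*Truncation.* Chapelle and Wu observed that a deeper truncation level in training tends to give better test results, and they offered a statistical explanation. There is also a computational obstacle. A *statistical query* of tolerance $\zeta$ returns the mean of a chosen $[-1,1]$-valued function of a labeled list, up to error $\zeta$. Averaged gradients are of this kind.

**Theorem 4** *For all integers $k,K\ge1$ and $\eta\in(0,1/2)$ there is a list length $m$ such that the following holds for large $d$. Take any algorithm making at most $2^{d^{1/3}}$ statistical queries of tolerance $d^{-K}$. On some distribution where a linear ranker has NDCG@$k$ at least $1-\eta$, and for some valid answers, its output has NDCG@$k$ at most $\eta$ with probability at least $1/2$.*

## 7 Conclusion

Under (A1) and (A2), annealing a soft-rank objective approximates the optimal NDCG or AP loss within a constant factor, at every list length. Convex surrogates, and continuous ascent from the regression solution at a fixed smoothing, can lose almost all of the attainable NDCG in the same model. We have not treated non-Gaussian features, profiles that depend on the features, or the soft position indicators of the original SmoothRank.

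## Appendix 1: Proofs of Propositions 1–3

Each proposition is an average over profiles and layers, and $X$ remains Gaussian given the profile. It is therefore enough to treat one layer. Fix $r\le m/2$ and a set $S$ of $r$ documents that depends on $X$ arbitrarily. Replace OPT by $\eta$, the expected loss of $\mathbf w^*$ on $S$. We drop the index $r$ and put $L=\ell+\tau^2$.

Let

$$s=X\mathbf w,\quad u=X\mathbf v,\quad a=X\mathbf w^*=s\cos\alpha+u\sin\alpha,\quad z=u\cos\alpha-s\sin\alpha.$$

Both $(s_i,u_i)$ and $(a_i,z_i)$ are standard normal pairs. Let $k_i$ and $k_i^*$ be the ranks under $s$ and $a$, and let $T=\{i:k^*_i\le r\}$. With $\varphi_{ij}=\varphi((s_j-s_i)/\sigma)$, define

$$P_i=\sum_{j\ne i}\varphi_{ij},\qquad Q_i=\sum_{j\ne i}\varphi_{ij}(u_i-u_j),$$

$$\rho_i=\log\Big(1+\frac{R_i}{r+1}\Big),\qquad J_i=\Big(\frac{L}{\ell+\rho_i}\Big)^2\frac{Q_i}{r+1+R_i}.$$

The layer contributes $\frac1{rL}\sum_SJ_i$ to $\sigma\langle\nabla A,\mathbf v\rangle$. Proposition 2 thus reads

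$$\mathbf E\sum_{i\in S}J_i\ge c(\tau+r\tau^2)-CrL\eta.\tag{4}$$

We use standard facts about $\bar\Phi=1-\Phi$. The hazard rate $h=\varphi/\bar\Phi$ satisfies $y\le h(y)\le1+y_+$, and $h(y)\asymp1+y_+$ for $y\ge-1$. Also $y_+^2/2\le-\log\bar\Phi(y)\lesssim1+y_+^2$.

Put $V(y)=m\bar\Phi(y)$, which is uniform on $[0,m]$ for standard normal $y$, and $\Lambda(y)=\log(V(y)/r)$. With $\beta=\sqrt{1+\sigma^2}$, the means of $R_i$ and $P_i$ given $s_i=y$ are

$$\mu(y)=(m-1)\bar\Phi(y/\beta),\qquad\nu(y)=(\sigma/\beta)\,h(y/\beta)\,\mu(y).$$

### Three lemmas

Let $\lambda_k=|\log(k/(r+\frac12))|$ and $g_k=|k-r-\frac12|$. Define the costs

$$c^+(k)=\min(\lambda_k,\ell)\,\mathbb 1(k>r),\qquad c^-(k)=\lambda_k\,(\ell_r/\ell_k)\,\mathbb 1(k\le r).$$

For $k\le r$ we have $1\le\ell_r/\ell_k\lesssim1+\lambda_k$. It follows that $\sum_kc^-(k)\lesssim r$ and $c^+(k)+c^-(k)\gtrsim\min(1,g_k/r)$.

**Lemma 1** *For any ranking, $\;r\ell\cdot\mathrm{loss}\asymp\sum_{i\in S}c^+(k_i)+\sum_{i\notin S}c^-(k_i)$.*

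*Proof.* The number $q$ of irrelevant documents in the top $r$ equals the number of relevant ones outside it. So the DCG deficit is the sum of $|D(k_i)-D(r+\frac12)|\asymp\lambda_{k_i}/(\ell\log(1+k_i))$ over these $2q$ documents. The ideal DCG is $\asymp r/\ell$, and $\log(1+k)\asymp\ell+\lambda_k$ for $k>r$. This settles NDCG.

For AP, $r\cdot\mathrm{loss}$ is the sum of $1/k_i$ over all pairs of a relevant $i$ and an irrelevant document above it. An irrelevant document at $k\le r$ contributes at most $\lambda_k$ through pairs inside the top $r$. A relevant document at $k>r$ contributes between $(k-r)/k\asymp c^+(k)$ and $(k-r)/k+q/r$. Since positions are distinct, $q^2/r\lesssim\sum_{i\notin S}c^-(k_i)$. This gives the upper bound and the $c^+$ part of the lower bound.

Finally, let $q_k$ count the irrelevant documents in the top $k$. The $k$th relevant document contributes at least $q_k/2k$, and $\sum_{k\le r}q_k/k\ge\sum_{i\notin S}c^-(k_i)$. □

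Let $N_i$ count the documents whose order relative to $i$ differs under $s$ and $a$. Put $M_i=N_i+\sum_{j\ne i}\varphi_{ij}(1+|u_i-u_j|)$. Then $|k_i-k_i^*|\le N_i$, and $N_i,P_i,|Q_i|\le M_i$.

**Lemma 2** *Let $\alpha\le\sigma\le\sigma_0$ and $\omega_k=\sigma kt_k(m/k)^{C_1\sigma^2}$, for a suitable constant $C_1$. The document of rank $k$, under either $s$ or $a$, satisfies*

$$\mathbf EM_{(k)}^p\lesssim\omega_k+\omega_k^p\quad(p=1,2,3),\qquad\mathbf EN_{(k)}(N_{(k)}-1)\lesssim\omega_k^2.$$

*Proof.* Write $M_i=\sum_{j\ne i}F(\mathbf x_i,\mathbf x_j)$, and let $f(\mathbf x)=m\max_{q=1,2,3}\mathbf E_{\mathbf x'}F(\mathbf x,\mathbf x')^q$. A change of order forces $|s-s'|\le2\sigma|u-u'|$. Substituting $s'=s+\sigma y$ and using $\varphi(s')\le\varphi(s)e^{C\sigma^2s^2+y^2/1000}$, we obtain

$$f(\mathbf x)\lesssim\sigma m\,\varphi(s)\,e^{C\sigma^2s^2+u^2/50}\lesssim\sigma m\,\varphi(a)\,e^{C'\sigma^2a^2+z^2/20}.$$

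The second step uses $s^2+u^2=a^2+z^2$, the bound $u^2\le1.02z^2+C\sigma^2a^2$, and small $\sigma_0$. With $V=V(y)$, the Gaussian facts give, for every $k$,

$$\sigma m\,\varphi(y)e^{C'\sigma^2y^2}\lesssim\sigma V\sqrt{\log(em/V)}\,(m/V)^{C_1\sigma^2}\lesssim\omega_k(1+V/k).\tag{5}$$

Expand $M_{(k)}^p$ into sums over $l\le p$ distinct other documents. Deleting these leaves our document with a rank $k'\in[k-l,k]$ among $m-l$ independent ones. Integrating out the deleted documents, as in the Mecke formula, bounds each sum by $\sum_{k'}\mathbf Ef(\mathbf x_{(k')})^l$.

For $\mathbf x_{(k')}$, the coordinate orthogonal to the sorting direction is an independent standard normal. Moreover $V/m$ is a uniform order statistic, so $\mathbf EV^l\lesssim k^l$. Each sum is therefore $\lesssim\omega_k^l$. In $N(N-1)$ only $l=2$ occurs. □

For small $\sigma_0$,

$$\omega_k\lesssim k\tau e^{C_1\tau^2}\max(1,r/k)^{1/8}.\tag{6}$$

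When $\tau$ is bounded and $B\ge1/2$, it follows that

$$\frac1r\sum_{k\le2r}\mathbf E\big[M_{(k)}\mathbb 1(M_{(k)}\ge Bg_k)\big]\lesssim\frac1r\sum_{k}\min\Big\{r\tau,\frac{r\tau+(r\tau)^3}{B^2g_k^2}\Big\}\lesssim\frac{\tau+r\tau^2}B.\tag{7}$$

**Lemma 3** *(a) If $y$ is standard normal and $\mathbf E[e^{2W}\mid y]\lesssim1$, then $m\,\mathbf E(W-\Lambda(y))_+^p\lesssim r$ for $1\le p\le4$.*

*(b) For any $L\ge\ell$, $\;\mathbf E\sum_{i\in S}\min(\Lambda(a_i)_+,L)\lesssim r(L\eta+1)$.*

*Proof.* For (a),

$$m\Pr(W-\Lambda(y)>b)\le\int_0^\infty\min\{1,C(re^{-b}/V)^2\}\,dV\lesssim re^{-b}.$$

For (b), let $Z=\max_iV(a_i)/k_i^*$. Chernoff's bound gives $\Pr(Z>b)\le\sum_ke^{-bk/8}$ for $b\ge2$. Also $\min(\Lambda(a_i)_+,L)\lesssim(L/\ell)c^+(k_i^*)+\log_+Z$. Now apply Lemma 1. □

### Proof of Proposition 1

Since $c^+\le t^2$, Lemma 1 shows that any ranking has loss $\lesssim\min(1,t^2/\ell)\asymp\Delta_r(1)$. Now let $\alpha\le\sigma$.

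*Case $\tau\ge1$.* Put $\bar k_i=\max(k_i^*,r)$ and $y_i=k_ir^2/\bar k_i^3$. For any $B\ge0$,

$$c^+(k_i)\lesssim c^+(k_i^*)+\log_+y_i\le c^+(k_i^*)+B+y_i^2e^{-2B}.$$

Lemma 2 and (6) give $\mathbf E\sum_iy_i^2\lesssim e^{C\tau^2}\sum_k\min(1,r/k)^4\lesssim re^{C\tau^2}$. Take $B=C\tau^2$ and recall that $\sum_kc^-(k)\lesssim r$. The expected loss is then $\lesssim\eta+\tau^2/\ell$. It is also at most 1, which proves the claim.

*Case $\tau\le1$.* By Lemma 1, it suffices to show that for a large constant $K$ the excesses $(c^\pm(k_i)-Kc^\pm(k_i^*))_+$ have expected sum $\lesssim\tau+r\tau^2$. There are four kinds of terms.

1. *Cost $c^-$, with $k\le r/4$.* A positive excess needs $k^*>3k$, and hence $N>2k$. By Lemma 2 this has probability $\lesssim\tau^2(r/k)^{1/4}$. Since $c^-(k)\lesssim(1+\lambda_k)^2$, the sum is $\lesssim r\tau^2$.
2. *Cost $c^-$, with $r/4<k\le r$.* Here $c^-(k)\asymp g_k/r$. The excess is $\lesssim(N/r)\mathbb 1(N\ge g_k/2)$, and (7) applies.
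3. *Cost $c^+$, with $k^*\le2r$.* Since $c^+(k)\le g_k/r$, the excess is $\lesssim(N/r)\mathbb 1(N\ge g_{k^*})$, and (7) applies.
4. *Cost $c^+$, with $k^*>2r$.* A positive excess needs $k/r>(k^*/r)^4$. Then $N\ge k/2$ and $c^+(k)\le k/r\lesssim N^2r^2/(k^*)^4$. The sum is $\lesssim r^2\sum_{j>2r}(j\tau+j^2\tau^2)/j^4\lesssim\tau+r\tau^2$. □

### Proof of Proposition 2 for large $\tau$

We fix a small constant $\vartheta$, then a large constant $\tau_0$, and assume $\tau\ge\tau_0$. In this regime each document can be treated separately, so we drop its index.

Write $\mu,\nu,\Lambda$ for the values at $s_i$, and $\Lambda^*=\Lambda(a_i)$. Let $W\ge0$ be the smallest number such that

$$\tfrac\mu2-W\le R\le2\mu+W,\qquad\tfrac\nu2-W\le P\le2\nu+W,\qquad\Big|\sum_{j\ne i}\varphi_{ij}u_j\Big|\le\nu+W.$$

Given $\mathbf x_i$, each of the three sums has independent terms. We have $\mathbf Ee^{R}\le e^{2\mu}$ and $\mathbf Ee^{-R}\le e^{-\mu/2}$, likewise for $P$, and $\mathbf Ee^{\pm\sum\varphi_{ij}u_j}\le e^\nu$. Hence $\mathbf E[e^W\mid\mathbf x_i]\le7$. Put

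$$Y=\max\Big\{0,\ \frac{W+u^2}8-\Lambda,\ \frac{z^2}8-\Lambda^*\Big\},\qquad\kappa=\min(\Lambda^*_+,L).$$

We claim that, deterministically,

$$J\ge c\tau^2-C(\kappa+Y+Y^4),\tag{8}$$

with constants that do not depend on $\tau_0$. By Lemma 3, this gives $\mathbf E\sum_SJ_i\ge r(c\tau^2-CL\eta-C)$, which implies (4) for large $\tau_0$.

To prove (8), note that $\Lambda,\Lambda^*\ge-Y$. Therefore $s_+^2,a_+^2\le2(t^2+Y)$ and $\nu/\mu\lesssim\tau+\sqrt Y$. Also $|Q|\le(2\nu+W)(1+|u|)$. Both $s$ and $s/\beta$ are at least $a-\sigma^2a_+-\sigma|z|$. Since $\Lambda'=-h$ and $z^2\le8(\Lambda^*+Y)$,

$$\max\{\Lambda,\log(\mu/r)\}\le\Lambda^*+(1+a_+)(\sigma^2a_++\sigma|z|)\lesssim\tau^2+\Lambda^*_++Y.\tag{9}$$

Let $b=\tau^2+\Lambda_+$.

*Step 1: if $Y\le\vartheta b$, then $|J|\lesssim\tau^2+\kappa+Y$.* We first show that $\mu\ge re^{cb}$. If $\Lambda\ge\tau^2$, this follows from $\mu\ge V(s)/4$. If $\Lambda<\tau^2$, then $s\gtrsim t$, and $h(y)\ge y$ gives

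$$\Lambda(s/\beta)\ge\Lambda+\sigma^2s^2/4\ge(c-2\vartheta)\tau^2.$$

Consequently $W\le16b\le\mu/4$, so $r+1+R\asymp\mu$ and $\rho\gtrsim b$. Both $|u|$ and $\nu/\mu$ are $\lesssim\sqrt b$, so $|Q|\lesssim\mu b$. Thus $|J|\lesssim L^2b/(\ell+b)^2\le\min(b,L)$, and (9) finishes the step.

*Step 2: if $Y>\vartheta b$, then $|J|\lesssim Y^4$.* Here $W$, $u^2$, $(\nu/\mu)^2$ and $L/\ell$ are all $\lesssim Y$. Moreover $1+R\gtrsim(1+\mu)/(1+W)$. So $|Q|/(1+R)\lesssim Y^2$, and the bound follows.

*Step 3: if $\Lambda^*\le\vartheta\tau^2$ and $Y\le\vartheta\tau^2$, then $J\gtrsim\tau^2$.* Now $a\asymp t$ and $|z|\le4\sqrt\vartheta\,\tau$. Since $\alpha\ge\sigma/8$, we get $u=a\sin\alpha+z\cos\alpha\gtrsim\tau$ and $s\gtrsim t$. Hence $\nu\gtrsim\tau\mu$. By Step 1, $W\le\mu/4\le\nu/4$ and $r+1+R\asymp\mu$. Therefore $Q\ge\nu u/4-2\nu\gtrsim\tau^2\mu$. Finally $\rho\lesssim\tau^2$ by (9), so $L/(\ell+\rho)\gtrsim1$.

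Outside the case of Step 3 we have $\tau^2\lesssim\kappa+Y$, and Steps 1 and 2 give (8). □

### Proof of Proposition 2 for bounded $\tau$

Let $\tau\le\tau_0$. Constants may now depend on $\tau_0$, and $L\asymp\ell$. We bound the sum over $T$ from below, and then the effect of replacing $T$ by $S$.

*Clean part.* Write $J_i=q_iQ_i$, where $q_i>0$ depends only on $s$. Given $s$, the event $i\in T$ is decreasing in $u_j$ for $j\ne i$. So the terms $-\varphi_{ij}u_j$ contribute nonnegatively in expectation.

Let $o$ be the document of $a$-rank $r$ among documents $2,\dots,m$. Then $1\in T$ exactly when $u_1>\zeta:=u_o+(s_o-s_1)\cot\alpha$. Integrating over $u_1$ gives

$$\mathbf E\sum_TJ_i\ge m\,\mathbf E[q_1P_1\varphi(\zeta)].$$

By Markov's inequality, $\Pr(V(a_o)>3r/2)\le2/3$ and $\Pr(V(a_o)<r/6)\le1/6$. So with constant probability, $r/6\le V(a_o)\le3r/2$ and $|z_o|\le1$. Condition on such an $\mathbf x_o$. Then $a_o\ge-1$, $1+|a_o|\asymp t$, $|u_o|\lesssim1$ and $|s_o-a_o|\lesssim\sigma$. Every $y$ within $O(\sigma)$ of $a_o$ has $m\varphi(y)\asymp rt$ and $\mu(y)\lesssim r$.

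Each of the $r-1$ documents above $o$ independently has probability $\gtrsim\tau$ of satisfying $a_j\le a_o+\sigma$ and $|z_j|\le1$. Counting $o$ itself, with probability at least $1/2$ there are thus $\gtrsim1+r\tau$ documents with $|s_j-s_o|\le3\sigma$.

The documents below $o$ have at most four times the Gaussian density. So $\sum_{j\ge2}\Phi((s_j-s_o+\sigma)/\sigma)$ has mean $\lesssim r$, and it is $\lesssim r$ with probability at least $3/4$.

If both events hold and $|s_1-s_o|\le\sigma$, then $P_1\gtrsim1+r\tau$, $q_1\gtrsim1/r$ and $|\zeta|\lesssim1$. Since $m\Pr(|s_1-s_o|\le\sigma)\gtrsim r\tau$,

$$\mathbf E\sum_TJ_i\gtrsim\tau+r\tau^2.\tag{10}$$

*Noisy part.* Choose a small $\theta$, then a large $B\ge8$, then a large $K$. Always $|J_i|\lesssim M_i/r$. We split $S\triangle T$ into three groups.

(i) *Documents with $k_i^*\le2r$.* Use $M_i\le Kg_{k_i^*}+M_i\mathbb 1(M_i\ge Kg_{k_i^*})$. By Lemma 1 and (7), their expected contribution is $\lesssim Kr\ell\eta+(\tau+r\tau^2)/K$.

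(ii) *Documents with $k_i^*>2r$ and $k_i\le Br$.* They lie in $S$ and have $c^+(k_i^*)\gtrsim1$. Use $M_i/r\le K+M_i^2/(Kr^2)$ and Lemma 2. Their contribution is $\lesssim Kr\ell\eta+B^3(\tau+r\tau^2)/K$.

(iii) *Documents with $k_i^*>2r$ and $k=k_i>Br$.* They also lie in $S$. From $R_i\ge(k-1)/2$ we get $\rho_i\gtrsim\lambda_k$, so

$$|J_i|\lesssim\frac{\ell}{\ell+\lambda_k}\frac{|Q_i|}k\le\theta c^+(k)+\Big(\frac{|Q_i|}k-\theta\lambda_k\Big)_+.$$

By Proposition 1, the first terms contribute $\lesssim\theta(r\ell\eta+\tau+r\tau^2)$.

We sum the second terms over all documents with $k_i>Br$. Given $s$, $Q_i$ is centered normal with variance at most $2P_i^2$. With $H=P_i/k$, the second term therefore has conditional mean $\lesssim He^{-\theta^2\lambda_k^2/4H^2}$. Let $H_0$ be a large constant. When $H\le H_0$, this is at most $C_\theta H^2(r/k)^2$. By Lemma 2, these cases contribute

$$\lesssim C_\theta\sum_{k>Br}(\tau/k+\tau^2)(r/k)^2\lesssim C_\theta(\tau+r\tau^2)/B.$$

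It remains to bound $\sum_i\mathbf E[P_i\mathbb 1(k_i>Br,\ P_i>H_0k_i)]$. Condition on $s_i=y$ and put $\bar V=\max(V(y),Br)$. By (5), $\nu(y)\lesssim\tau\bar V$. Expand the factor $P_i$, and in each term delete the document it refers to. The conditional expectation is at most

$$\nu(y)\Pr\big(P'+1>H_0\max(k',Br)\big),$$

where $P'$ and $k'$ are computed without that document. By Chernoff's bound, $\max(k',Br)\ge\bar V/4$ except with probability $e^{-c\bar V}$. Since $\mathbf Ee^{P'}\le e^{2\nu(y)}$, we also have $\Pr(P'+1>H_0\bar V/4)\le e^{-\bar V}$ for large $H_0$. The total is $\lesssim\tau\int_0^\infty\bar Ve^{-c\bar V}dV\lesssim\tau/B$.

Altogether,

$$\mathbf E\sum_{S\triangle T}|J_i|\lesssim Kr\ell\eta+\Big(\theta+\frac{C_\theta}B+\frac{B^3}K\Big)(\tau+r\tau^2).$$

Our order of choices makes the last term less than half of the bound (10). This proves (4). □

### Proof of Proposition 3

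Here $L=\ell+t^2$, so that $\Delta_r(1)\asymp t^2/L$ and $\Lambda\le L$. Splitting the list into $r$ groups and taking the maximum of each shows that $\mathbf E\sum_Ta_i\gtrsim rt$. Hence $\frac t{rL}\mathbf E\sum_T\mathbf x_i=b\,\mathbf w^*$ with $b\gtrsim\Delta_r(1)$.

Let $\mathbf e=\mathbf E\sum_S\mathbf x_i-\mathbf E\sum_T\mathbf x_i$, and take coordinates $(a,z)$ in a plane containing $\mathbf w^*$ and $\mathbf e$. Define $a^\circ\ge0$ by $\Lambda(a^\circ)=0$. Since $|S|=|T|$,

$$\|\mathbf e\|\le\mathbf E\sum_{S\triangle T}\big(|a_i-a^\circ|+|z_i|\big).$$

For $y\ge0$, the bound $h(y)\ge y$ gives $(y-a^\circ)^2\le2|\Lambda(y)|$. Apply this to $a_i$ if $a_i\ge0$, and to $0$ and $\max(-a_i,a^\circ)$ otherwise. We obtain

$$(a_i-a^\circ)^2+z_i^2\lesssim\Lambda(a_i)_++\max\{0,\ z_i^2/8-\Lambda(a_i),\ -\Lambda(-a_i)\}.$$

By Lemma 3, applied to both $S$ and $T$, the right side has expected sum $\lesssim r(L\eta+1)$ over $S\cup T$. Since ranks are distinct, Lemma 1 gives $\mathbf E|S\triangle T|\lesssim r\min(1,\sqrt{\ell\eta})$. By Cauchy–Schwarz, $\|\mathbf e\|\lesssim r\big((L\eta)^{1/2}+(L\eta)^{1/4}\big)$. With $y=L\eta/t^2$,

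$$\frac t{rL}\|\mathbf e\|\lesssim\frac{t^2}L\big(y^{1/2}+y^{1/4}\big)\le\theta\frac{t^2}L+C_\theta\eta.\qquad\square$$

## Appendix 2: Proofs of Theorems 2–4

**Lemma 4** *Let $y$ be the top document in a direction at a fixed angle $\alpha$ from $\mathbf w$, and let $\sigma_m\to\sigma\in[0,\infty)$. Then $\log(2+R_y)/\log m$ tends to $\chi(\alpha,\sigma)=1-(\cos\alpha)_+^2/(1+\sigma^2)$, and any fixed deviation has probability $m^{-\Omega(1)}$. This includes $\sigma_m=0$, where $1+R_y$ is the rank of $y$.*

*Proof.* In the same sense, $s_y/\sqrt{2\log m}\to\cos\alpha$. At a fixed level $b=x\sqrt{2\log m}$, the sum $\sum_j\Phi((s_j-b)/\sigma_m)$ has independent terms in $[0,1]$ and mean $m^{1-x_+^2/(1+\sigma^2)+o(1)}$. It is monotone in $b$. Apply Chernoff's bound for $x$ slightly above and slightly below $\cos\alpha$. □

### Proof of Theorem 2

*Construction.* Put $q=\eta/2$, $\alpha=q/60$, $K=\lceil40/q\rceil$ and $t=\sqrt{\log m}$. Let $s,u$ be the columns of $X$, and let $\tilde s=s-\bar s\mathbf 1$ be the centered scores. The *winner* of a set of documents is the one that maximizes $s_j\cos\alpha+u_j\sin\alpha$.

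Let $\mathcal A$ consist of the documents $j$ that have $s$-rank larger than $K$, satisfy $t\le\tilde s_j\le2t$, and win the whole list with probability at least $m^{-3\alpha^2}$ given $s$. Let $\mathcal B=\{j:|\tilde s_j|\le1\}$. Call $s$ *typical* if $\mathcal A\neq\emptyset$, $|\mathcal B|\ge m/2$, and at least $K$ documents have $\tilde s_j\le-t$.

By Lemma 4, the overall winner has $s$-rank $m^{\sin^2\alpha+o(1)}$ and score $(\sqrt2\cos\alpha+o(1))t$. Among the top $m^{2\alpha^2}$ documents, those with winning probability below $m^{-3\alpha^2}$ win with total probability $o(1)$. Hence, with probability $1-o(1)$, $s$ is typical and the overall winner lies in $\mathcal A$.

The relevant document $y$ is chosen as follows.

- For atypical $s$, it is uniform.
- For typical $s$, with probability $1-q$ it is the winner of $\mathcal A$.
- Otherwise it maximizes $\pm u_j$ over $\mathcal B$, with a random sign whose law given $s$ is chosen below.

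Then $\mathrm{OPT}\le q+o(1)$, and every vector $(w_1,0)$ has expected NDCG at most $q+o(1)$. The law of $(s,y)$ does not depend on the sign. So neither does the minimizer $(w_1,0)$ of the regularized risk along the first axis. By convexity, it suffices to choose the sign so that the derivative in $w_2$ vanishes there.

Suppose first that $\Psi$ is smooth. If $w_1=0$, symmetry gives $\nabla\Psi(0,y)=c'\mathbf e_y+c''\mathbf 1$. Since $\mathbf Es_y>0$, optimality forces $c'=0$, and the whole gradient of the risk vanishes. Otherwise put $\psi(s,y)=\Psi(w_1s,y)$. We need $\mathbf E\langle\nabla\psi,u\rangle=0$.

*Consequences of convexity.* By symmetry and convexity, the derivatives $\partial_j\psi(s,y)$ for $j\ne y$ are ordered like the $s_j$. Let $\partial^\circ$ be the largest of those with $\tilde s_j<0$, and put

$$D_j=\partial_j\psi-\partial^\circ,\qquad\pi=\partial^\circ-\partial_y\psi,\qquad\Xi=\sum_{j\ne y}|D_j||\tilde s_j|.$$

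Then $\langle\nabla\psi,\tilde s\rangle=\Xi-\pi\tilde s_y$. For typical $s$, each $j\in(\mathcal A\cup\mathcal B)\setminus\{y\}$ has $K$ irrelevant documents further out on its side with $|\tilde s|\ge t$. Hence $|D_j|\le\Xi/(Kt)$.

For $y\in\mathcal A$ and $j\in\mathcal B$, apply monotonicity of the gradient to the swap of $s_y$ and $s_j$. It gives $(\partial_y-\partial_j)\psi(s,y)\ge(\partial_j-\partial_y)\psi(s,j)$, and so

$$\pi(s,y)\le\pi(s,j)+\frac{\Xi(s,y)+\Xi(s,j)}{Kt}.\tag{11}$$

Let $\mathbf E_{\mathcal A}$ and $\mathbf E_{\mathcal B}$ denote integrals over typical $s$ under the two labeling rules. Let $g$ be the integral over typical $s$ of $|\bar\pi(s)|$, where $\bar\pi(s)$ is the average of $\pi(s,j)$ over $\mathcal B$. Put $e=(\mathbf E_{\mathcal A}\Xi+\mathbf E_{\mathcal B}\Xi)/(Kt)$. From (11),

$$\mathbf E_{\mathcal A}\pi_+\le g+e,\qquad\mathbf E_{\mathcal B}|\pi|\le g+2\mathbf E_{\mathcal A}\pi_-+2e.$$

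*Consequences of optimality.* Optimality of $w_1$ gives $\mathbf E\langle\nabla\psi,s\rangle=-2\lambda w_1^2\le0$. The mean $\bar s$ is centered and independent of $(\tilde s,y)$, so $\mathbf E\langle\nabla\psi,\bar s\mathbf 1\rangle\ge0$ by convexity. Thus $\mathbf E\langle\nabla\psi,\tilde s\rangle\le0$. Atypical $s$ contribute nonnegatively to this, because the average of $\psi$ over $y$ is symmetric and convex. Therefore

$$qKte+\tfrac t2\mathbf E_{\mathcal A}\pi_-\le2t\,\mathbf E_{\mathcal A}\pi_++\mathbf E_{\mathcal B}|\pi|.$$

For $t\ge8$ this gives $40e+\frac14\mathbf E_{\mathcal A}\pi_-\le3(g+e)$. So $e\le g/12$ and $\mathbf E_{\mathcal A}|\pi|+e\le14g$.

*Cancellation.* Under the first rule, $\mathbf E[u\mid s,y]$ is supported on $\mathcal A$, sums to zero, and is nonpositive off $y$. Its $y$-coordinate is at most $\sqrt{2\log m^{3\alpha^2}}\le3\alpha t$. So this rule contributes at most $42\alpha tg=0.7\,qtg$ in absolute value to $\mathbf E\langle\nabla\psi,u\rangle$.

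Under the second rule, given also the sign, the conditional mean of $u$ is $\pm t'(\mathbf e_y-\operatorname{avg}_{j\in\mathcal B\setminus\{y\}}\mathbf e_j)$, with $t\le t'\le2t$. Using the sign of $\bar\pi(s)$, or its opposite, produces opposite contributions of size at least $q(tg-2te)\ge\frac56qtg$. A mixture of the two cancels the first rule exactly.

*Nonsmooth losses.* Mollify $\Psi$ at scale $1/n$ and apply the above. Since $\lambda>0$, the minimizers are bounded. Pass to a subsequence along which they converge and the label probabilities $\Pr(y\mid X)$ converge weak-$*$. The convex risks then converge pointwise, hence locally uniformly, so the limiting minimizer lies on the first axis. The bounds on OPT and NDCG pass to the limit. □

### Proof of Theorem 3

Put $q=\eta/4$ and $\tan\theta_0=q/(1-2q)$. Let the relevant document be the top one in the direction of angle $0$, $\theta_0$ or $\pi/2$, with probabilities $1-2q$, $q$ and $q$. Then $\mathrm{OPT}\le2q$, and the regression direction $\mathbf E\mathbf x_y$ has angle $\theta_0$.

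If the claim fails for infinitely many $m$, take a subsequence of counterexamples with $\sigma_m\to\sigma$. By Lemma 4, the objective at angle $\theta$, suitably rescaled, tends to

$$f(\theta)=\frac{1-2q}{\chi(\theta,\sigma)}+\frac q{\chi(\theta-\theta_0,\sigma)}+\frac q{\chi(\theta-\pi/2,\sigma)}\in[1,\infty].$$

There are $0<\theta_1<\theta_2\le\theta_0$ with $f(\theta_1)<f(\theta_2)$. For $\sigma>0$ this follows from $f'(0)>0$, and for $\sigma=0$ from $f(\theta_0)=\infty$. Also $f(\pi)=1<f(\theta_0)$.

For large $m$ the objective satisfies the same strict inequalities. An ascent path from $\theta_0$ therefore reaches neither $\pi$ nor $\theta_1$. Uniformly over angles in $[\theta_1,\pi]$, the top document of direction 0 has score at most $(\cos\theta_1+o(1))\sqrt{2\log m}$ with probability $1-o(1)$, so its rank diverges. The expected NDCG on the path is at most $2q+o(1)<\eta$, a contradiction. □

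### Proof of Theorem 4

We use the hidden-direction method of Diakonikolas et al. (2017). The idea of matching moments outside a clean tail comes from the lower bound for reliable learning of Diakonikolas et al. (2024).

Split the list into groups of size $g=\lceil4/\eta\rceil$. Let $a\in\mathbb R^g$ be the scores of a group under a hidden unit vector $\mathbf w$. Independently in each group, make exactly one document relevant, choosing $i$ with probability $1/g+f_i(a)$. The functions $f_i$ are defined as follows, for a threshold $b>1$.

- If $\max_ja_j>b$, then $f_i=\mathbb 1(i=\arg\max_ja_j)-1/g$.
- On $[-1,1]^g$, $f_i$ is the polynomial of degree at most $8K$ that makes $f_i$ orthogonal, under the Gaussian, to all polynomials of that degree.
- Elsewhere $f_i=0$.

These polynomials depend linearly on the moments of the first part. So they sum to zero and tend to zero as $b\to\infty$. Fix $b$ so that the probabilities are valid. For large $m$, with probability at least $1-\eta$ the top $k$ documents exceed $b$ and lie in distinct groups. They are then all relevant.

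Let $P_0$ be the distribution with $f=0$. Under it, every ranker has NDCG@$k$ equal to $1/g$. For fixed labels, $F_{\mathbf w}=dP_{\mathbf w}/dP_0-1$ is a bounded function of $X\mathbf w$ with no Hermite terms of degree at most $8K$. Hence

$$|\mathbf E_0F_{\mathbf w}F_{\mathbf w'}|\le C_m|\langle\mathbf w,\mathbf w'\rangle|^{8K+1}.$$

Take $e^{c\sqrt d}$ unit vectors with pairwise inner products at most $d^{-1/4}$ in absolute value. Suppose the mean of a query exceeds its $P_0$-mean by $d^{-K}$ for $N$ of them. Cauchy–Schwarz gives $N^2d^{-2K}\le C_m(N+N^2d^{-2K-1/4})$, so $N\le2C_md^{2K}$ for large $d$. The same holds for deviations in the other direction.

Answer every query by its $P_0$-mean, and count the NDCG@$k$ of the output as one more query. For all but an $o(1)$ fraction of the hidden vectors, all the answers are valid and the output has NDCG@$k$ at most $1/g+d^{-K}\le\eta$. Averaging over the algorithm's randomness finishes the proof. □
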